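\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{axiom}{\sc Axiom}
\newtheorem{defn}{\sc Definition}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{cor}{\sc Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}

\title{\bf Revealed Persuasion of an Unknown Audience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Can Bayesian persuasion be detected by an analyst who sees no messages and knows no one's preferences? I consider an audience whose choice probabilities are an arbitrary, unknown function of the posterior. The analyst sees aggregate state-dependent choice data at several priors. I assume finitely many states and actions, a unique optimal outcome, and an outside option that the sender ranks last. When the observed priors satisfy a spanning condition, two axioms are necessary and sufficient for persuasion. With $N$ states, at most $N$ adaptively chosen priors identify the hidden signal, up to merging realizations that draw the same response: its posteriors are the common eigenvectors of matrices computed from the data. With at least three states, and for generic smooth or mixed logit audiences, the data near a prior at which the sender uses two nondegenerate interior posteriors also identify his utility over the chosen actions, up to affine transformations.
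\end{abstract}

\section{Introduction}

Many applications of Bayesian persuasion \citep{KG} feature a sender who addresses a large audience: a seller and his customers, or a news outlet and its readers. \citet{M} gives a revealed preference test of the model for a single receiver whose preferences are known and who makes no mistakes. He singles out these requirements as obstacles to using the test outside the laboratory. In this paper, I show that variation in the prior can replace them. Persuasion remains testable when the audience is heterogeneous, noisy and unknown to the analyst. The same kind of data reveal the signal that the sender uses and, under further conditions, his objective.

The setting is the following. At each posterior belief, the audience chooses according to some distribution over actions, which I call its \emph{response}. The map from posteriors to responses is unrestricted, but does not change with the prior. For each of several priors, the analyst observes the joint distribution of actions and states. She does not observe the signal, nor which receivers saw the same realization. The hypothesis is that each observed distribution is the unique optimal outcome for one sender. The menu includes an outside option that the sender ranks last, and which need never be chosen in the data.

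The difficulty is that choices no longer reveal beliefs. Receivers who take the same action may have seen different realizations, so the distribution of states given an action is only an average of the true posteriors. But this average lies in the convex hull of the true posteriors. If it becomes the prior in another market, an optimizing sender will use the same posteriors there, with different weights. The analyst can therefore find new priors that reweight the hidden signal, without knowing what that signal is. With $N$ states, at most $N$ such priors determine, for each action, a linear map from the prior to the state-by-state probability of that action. I call a dataset \emph{saturated} if it is a union of such lists of priors. Saturated datasets may be finite, and every open set of priors is saturated.

My main result is that a saturated dataset is consistent with persuasion if and only if it satisfies two axioms (Theorem \ref{main}). The first says that the linear maps can be simultaneously diagonalized, with nonnegative eigenvalues and eigenvectors. The second says that changes in outcomes which are revealed to be feasible cannot cancel out across priors. For finite data, both can be checked by linear algebra and linear programming. When the axioms hold, the eigenvectors are the sender's posteriors and the eigenvalues are the audience's responses to them, after realizations with the same response are merged (Theorem \ref{signal}).

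I then turn to the sender's preferences. Suppose that there are at least three states, and that at some prior the sender uses two interior posteriors satisfying a nondegeneracy condition. For a generic smooth audience, the data on any neighborhood of that prior identify the sender's state-dependent utility over the chosen actions, up to scale and the addition of a function of the state (Theorem \ref{point}). The same holds for a generic mixed logit audience. The analyst need not know that the audience belongs to either class.

\section{Related Literature}

The closest work is \citet{M}, who builds on the revealed posteriors of \citet{CM}. His test applies to arbitrary finite collections of menus, even at a single prior, and asks only that the sender strictly gain from any information he provides. Mine needs suitably placed priors and a unique optimal outcome, and in return needs no knowledge of the receivers. My second axiom adapts his balancing axiom to signals that must first be recovered. Its form for infinite datasets is borrowed from the no-free-lunch condition of \citet{Kr}.

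Other work identifies parts of a persuasion or information model under more structure. \citet{J} axiomatizes persuasion of a single expected utility maximizer, taking the sender's ranking of experiments and the receiver's choices as primitives. In later work, discussed in \citet[Section 2]{M}, he recovers both parties' preferences from such a receiver's choices over all menus of acts. \citet{Li} identifies a parametric persuasion strategy in a discrete choice model with inattentive consumers. \citet{Lu} identifies beliefs and state-dependent utilities from stochastic choice under two exogenous information treatments, and \citet{Lib} recovers an information structure from elicited beliefs. I know of no earlier result that recovers the signal or the sender's utility from the aggregate choices of an unrestricted audience.

Two ingredients of my argument are known. The first is that optimal posteriors remain optimal when the prior moves within their convex hull. This is the ``locally invariant posteriors'' property of \citet{CDL}; see also \citet{D} and \citet[Section 8.2]{M}. In those papers the posteriors can be read directly from choices. The second is that latent mixtures can be recovered by diagonalizing observable matrices, as in \citet{Hu}. A variable that only shifts the weights of a mixture generally yields partial identification \citep{HKS}. Here Bayes' rule supplies the missing restriction, because the shifting variable is itself the mean of the hidden posteriors.

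\section{Preliminaries}

There is a set $\Omega$ of $N\geq2$ states and a finite menu $A$. An \emph{audience} is any function $\rho:\Delta(\Omega)\to\Delta(A)$, where $\rho(a|p)$ is the probability of action $a$ at posterior $p$. This covers any population of expected utility maximizers whose tastes are independent of the state. It also covers any errors or biases that depend on the state and the prior only through the Bayesian posterior.

The sender has utility $u\in\R^{A\times\Omega}$. I write $u(a)\in\R^\Omega$ for its rows and $u(r)=\sum_a r(a)u(a)$. The menu contains an action $o$, \emph{opting out}, with
\begin{equation}\label{out}
u(a,\omega)>u(o,\omega)\qquad\text{for all }a\neq o\text{ and all }\omega.
\end{equation}
For a seller, $o$ is the decision not to buy. If an application has no such action, one can adjoin an action $o$ that is never chosen, which leaves the sender's preferences over the original actions unrestricted. Every model on the original menu is then a special case, so the necessity of the axioms and Theorems \ref{signal} and \ref{point} apply to it. The sufficiency and sharpness results use audiences that opt out at beliefs the sender avoids.

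For $r\in\R^A$ and $p\in\R^\Omega$, let $r\otimes p$ be the matrix with entries $r(a)p(\omega)$, and let $\delta$ denote a point mass. A \emph{signal} at prior $x$ is a finite list of weights $\tau_j>0$ and beliefs $q_j$ with $\sum_j\tau_jq_j=x$. Its \emph{outcome} is the joint distribution
\[
Q=\sum_j\tau_j\,\rho(q_j)\otimes q_j,
\]
which gives the sender $u\cdot Q=\sum_{a,\omega}u(a,\omega)Q(a,\omega)$. Let $F(x)$ be the set of outcomes at $x$.\footnote{For measurable $\rho$, signals with infinite support add no outcomes, since the mean of a bounded random vector lies in the convex hull of its range.} The same formulas define $F(y)$ for every $y\in\R^\Omega_+$, and $F(y)+F(y')\subset F(y+y')$.

\begin{defn}
A \emph{dataset} is a set of priors $D\subset\Delta(\Omega)$ together with, for each $x\in D$, a distribution $P(x)\in\Delta(A\times\Omega)$ whose marginal on $\Omega$ is $x$. It is \emph{consistent with persuasion} if there are an audience $\rho$ and a utility $u$ satisfying (\ref{out}) such that, for each $x\in D$, $P(x)$ is the unique maximizer of $u\cdot Q$ over $F(x)$. I then say that $(\rho,u)$ \emph{rationalizes} the dataset.
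\end{defn}

Uniqueness excludes a sender who is indifferent among outcomes. It is a generic property: for any audience and prior, almost every $u$ has at most one optimal outcome.\footnote{The support function of $F(x)$ is finite and convex, hence differentiable almost everywhere, and each maximizer is a subgradient.}

Let $P_a(x)\in\R^\Omega_+$ be row $a$ of $P(x)$, and let $\sigma(a|x)$ be the sum of its entries. When $\sigma(a|x)>0$, the \emph{revealed posterior} of $a$ at $x$ is $x_a=P_a(x)/\sigma(a|x)$.

A single prior is not enough for a test. Any one observation in which $o$ is not chosen can be rationalized: let the audience choose as observed when it learns the state and opt out at all other beliefs, and let the sender care only about avoiding $o$.

\section{Illustrative Example}

\noindent\textbf{Example 1:} A product has low or high quality, and beliefs are written in that order. Consumers either buy ($b$) or opt out. In a market with prior $x=(\frac12,\frac12)$, they buy with probability $\frac12$ when quality is low and $\frac7{10}$ when it is high. The revealed posteriors are $x_b=(\frac5{12},\frac7{12})$ and $x_o=(\frac58,\frac38)$. Both are interior, so the test of \citet[Proposition 3]{M} rejects persuasion of a single receiver, whatever her preferences.

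Now observe a second market whose prior is $x_b$. Suppose that the purchase rates there are $\frac{14}{25}$ and $\frac{26}{35}$. Then $P_b(x)=(\frac14,\frac7{20})$ and $P_b(x_b)=(\frac7{30},\frac{13}{30})$. The matrix that maps the two priors to these two vectors is
\[
M_b=\frac1{20}\begin{pmatrix}7&3\\-3&17\end{pmatrix}.
\]
Its eigenvectors are $p_1=(\frac34,\frac14)$ and $p_2=(\frac14,\frac34)$, with eigenvalues $\frac25$ and $\frac45$. By Theorem \ref{signal} below, any persuading seller must induce these two posteriors with equal probability in the first market, up to merging. Moreover, $40\%$ of consumers must buy at $p_1$, and $80\%$ at $p_2$.

Such a seller exists. Let $40\%$ of consumers buy when the probability of high quality is at least $\frac14$, let another $40\%$ buy when it is at least $\frac34$, and let the rest never buy. A seller who maximizes sales then generates both observations.

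The same calculation can refute the hypothesis. Had the rates in the second market been $\frac12$ and $\frac45$, the matrix $M_b$ would have had the eigenvalue $\frac{21}{20}$. This is not a probability, so no sender and no audience could have produced the data.

\section{Rationalization of Persuasion}\label{sec:rat}

\subsection{Axiomatization}

The starting point is a version of local invariance that also transfers uniqueness from one prior to another.

\begin{lemma}\label{lip}
Suppose that the optimal outcome at $x$ is unique and is generated by the signal $(\tau_j,q_j)_j$. Then, for all $t_j\geq0$, the unique optimal outcome at $\sum_jt_jq_j$ is $\sum_jt_j\,\rho(q_j)\otimes q_j$.
\end{lemma}

The analyst does not know the beliefs $q_j$. She does know that the revealed posteriors lie in their convex hull, and this tells her where to look next.

\begin{defn}
A \emph{family} is a list $x^1,\dots,x^k$ of linearly independent priors in $D$ such that
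\begin{enumerate}[(i)]
\item for $i\geq2$, $x^i$ lies in the convex hull of the revealed posteriors at $x^1,\dots,x^{i-1}$;
\item every revealed posterior at every member lies in $K=\spn\{x^1,\dots,x^k\}$.
\end{enumerate}
The prior $x^1$ is its \emph{root}. A dataset is \emph{saturated} if $D$ is a union of families.
\end{defn}

An experimenter can build a family from any root $x$. Whenever some revealed posterior $q$ lies outside the span of the current list, she collects data at $(1-\epsilon)x+\epsilon q$, for any $\epsilon\in(0,1]$. This stops with at most $N$ priors. Since $\epsilon$ can be small, every open subset of the simplex is saturated. From now on, fix a collection of families that covers $D$. Theorem \ref{main} shows that the choice does not affect the result of the test.

For each family and action, define the linear map $M_a:K\to K$ by
\[
M_ax^i=P_a(x^i),\qquad i=1,\dots,k.
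\]
These maps record how choices respond to the prior, much as a Slutsky matrix records how demand responds to prices. They sum to the identity.

\begin{axiom}[Nonnegative Spectral Decomposition (NSD)]
In each family, the maps $(M_a)_{a\in A}$ are simultaneously diagonalizable with real, nonnegative eigenvalues, and the component of the root in each common eigenspace is a nonnegative vector.
\end{axiom}

Suppose that NSD holds. By (i), $K$ is the smallest subspace that contains the root and is invariant under every $M_a$. The nonzero components of the root span such a subspace, so they form a basis of $K$. Writing them as $\tau_jp_j$ with $\tau_j>0$ and $p_j\in\Delta(\Omega)$ gives
\begin{equation}\label{spec}
x^1=\sum_{j=1}^k\tau_jp_j,\qquad M_ap_j=r_j(a)\,p_j,
\end{equation}
where $r_1,\dots,r_k$ are distinct elements of $\Delta(A)$. I call $(\tau_j,p_j,r_j)_j$ the \emph{revealed signal} of the family, and each $(p_j,r_j)$ a \emph{revealed pair}.

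A pair revealed at one prior is available to the sender at other priors as well. He can also disclose a state, after which the worst that can happen is that everyone opts out.

\begin{defn}
A \emph{deviation} is a matrix of one of two kinds:
\begin{enumerate}[(i)]
\item $\sum_it_i\,r_i\otimes p_i-P(x)$, where $x\in D$, the sum is finite, $t_i\geq0$, $\sum_it_ip_i=x$, and each $(p_i,r_i)$ is either a revealed pair of some family or of the form $(\delta_\omega,\delta_o)$;
\item $(\delta_o-\delta_a)\otimes\delta_\omega$, where $a\neq o$.
\end{enumerate}
Let $C$ be the closed convex cone generated by the deviations.
\end{defn}

\begin{axiom}[No Balanced Deviations (NBD)]
There is no nonzero deviation $d$ with $-d\in C$.
\end{axiom}

Under the hypothesis, every nonzero deviation hurts the sender. NBD says that no such loss can be undone by adding other losses to it.

\medskip
\noindent\textbf{Example 2:} At five equally spaced priors $q_1,\dots,q_5$ on a line, the audience unanimously chooses $a,b,a,b,a$, respectively. Each prior is a family, and NSD holds. Splitting each of the middle three priors into its neighbors gives the deviations $(\delta_a-\delta_b)\otimes q_2$, $(\delta_b-\delta_a)\otimes q_3$ and $(\delta_a-\delta_b)\otimes q_4$. With weights $1,2,1$ they sum to zero, so NBD fails.

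\subsection{Main Theorem}

\begin{theorem}\label{main}
A saturated dataset is consistent with persuasion if and only if it satisfies NSD and NBD. In that case, a utility $u$ is part of some rationalization if and only if $u\cdot d<0$ for every nonzero deviation $d$.
\end{theorem}

The necessity of NSD comes from Lemma \ref{lip}. Adding a multiple of a true posterior $p$ to the prior makes the sender induce $p$ more often and changes nothing else. The vector $P_a$ therefore grows by $\rho(a|p)$ times the vector that was added, which is the eigenvector equation in (\ref{spec}). For sufficiency, the revealed pairs define an audience, and NBD yields a utility by separation.

\medskip
\noindent\textbf{Remark 1:} If $D$ is finite, the deviations generate a polyhedral cone, and NBD is equivalent to $C\cap(-C)=\{0\}$. Membership in $C$ is a linear system in the weights on revealed pairs and opt-outs. So NBD can be checked by one linear program for each entry $(a,\omega)$, of size polynomial in $|D|$, $|A|$ and $N$ when at most $|D|$ families are used.

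\subsection{Identification of the signal}

To \emph{merge} a signal is to replace each set of realizations having a common response by one realization, with their total weight, their average posterior and that response. Merging only removes repetitions when $\rho$ is injective.

\begin{theorem}\label{signal}
Let $(\rho,u)$ rationalize a dataset that contains a family with root $x$. Then every optimal signal at $x$, once merged, equals the revealed signal of the family. In particular, at most $N$ adaptively chosen priors, arbitrarily close to $x$, identify the merged signal at $x$ and the audience's response to each of its realizations.
\end{theorem}

The size of the family is thus the number of distinct responses that the sender induces. The model also has an implication that can be checked without computing any eigenvectors.

\begin{cor}\label{sym}
Suppose that a dataset is consistent with persuasion and contains $x$ and all of its revealed posteriors. Then the matrix $[\sigma(a|x)\,\sigma(b|x_a)]_{a,b}$, indexed by the actions chosen at $x$, is symmetric and positive semidefinite, with rank at most $N$.
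\end{cor}

\begin{proof}
Let $(\tau_j,p_j,r_j)_j$ be a merged optimal signal at $x$. It has at most $N$ realizations, as shown in the proof of Theorem \ref{signal}. Since $P_a(x)=\sum_j\tau_jr_j(a)p_j$, Lemma \ref{lip} gives $\sigma(a|x)\sigma(b|x_a)=\sum_j\tau_jr_j(a)r_j(b)$.
\end{proof}

\subsection{Bayesian audiences}

The audience constructed for Theorem \ref{main} need not consist of rational receivers. The next result gives conditions under which it can. Let $D$ be finite, with distinct revealed pairs $(p_j,r_j)_{j=1}^m$, and let $A'=A\setminus\{o\}$. A \emph{pattern} is a list $(\delta_{a_j})_{j=1}^m$ such that, for some $v\in\R^{A'\times\Omega}$, each $a_j$ uniquely maximizes $v(a)\cdot p_j$ over $A'$. Let $\Pi$ be the convex hull of the patterns. This is the random utility polytope of \citet{MR} for these beliefs.

\begin{proposition}\label{bayes}
Suppose that a finite saturated dataset satisfies NSD and NBD, that $o$ is never chosen, and that $|A'|\geq2$. If $(r_j)_{j=1}^m$ lies in the relative interior of $\Pi$, then the dataset can be rationalized with a finite population of Bayesian expected utility maximizers who break ties in the sender's favor. For a single family, the condition holds whenever each $r_j$ has full support on $A'$.
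\end{proposition}

\section{Point Identification of the Sender's Preferences}\label{sec:point}

With finite data, the set of utilities in Theorem \ref{main} is an open cone. I now show that data on a small open set of priors can reduce it to a single preference.

Fix $u$ and a set $B\subset A$ of at least two actions. A \emph{smooth audience} is a $C^2$ map $\rho:\Delta(\Omega)\to\Delta(B)$, and I give these maps the $C^2$ norm. The sender's payoff at posterior $p$ is $\phi(p)=u(\rho(p))\cdot p$.

\begin{defn}\label{reg}
A prior $x$ is \emph{regular} for $\rho$ if it lies strictly between two interior beliefs $p_1\neq p_2$ such that
\begin{enumerate}[(i)]
\item for some $\lambda\in\R^\Omega$, $\phi(p)\leq\lambda\cdot p$ for all $p$, with equality exactly at $p_1$ and $p_2$;
\item the Hessian of $\phi$ along the simplex is negative definite at $p_1$ and $p_2$;
\item at neither $p_1$ nor $p_2$ is the sender indifferent among all actions in $B$.
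\end{enumerate}
\end{defn}

At a regular prior, the sender's only optimal signal induces $p_1$ and $p_2$, and his second-order conditions hold strictly.

Let $Z=\{\eta\in\R^B:\sum_a\eta(a)=0\}$. A convex set of smooth audiences is \emph{flexible} if the differences between its members span a dense subspace of the $C^2$ maps from $\Delta(\Omega)$ to $Z$. The set of all smooth audiences is flexible. So is the set of \emph{mixed logit} audiences, that is, finite mixtures of the rules $\rho_v(a|p)\propto\exp(v(a)\cdot p)$. Appendix \ref{logit} proves this, and exhibits a mixed logit audience with regular priors.

\begin{theorem}\label{point}
Let $N\geq3$, let $W$ be an open convex subset of $\Delta(\Omega)$, and let $\mathcal C$ be flexible. Let $\mathcal R$ be the set of audiences in $\mathcal C$ that have a regular prior in $W$. Then $\mathcal R$ is open in $\mathcal C$, and the following holds for every audience in an open and dense subset of $\mathcal R$.

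Let $P(x)$ be an optimal outcome for $u$ at each $x\in W$. If $x\mapsto u'\cdot P(x)$ is concave on $W$, then there are $c\geq0$ and $\beta\in\R^\Omega$ such that
\begin{equation}\label{aff}
u'(a)=c\,u(a)+\beta\qquad\text{for all }a\in B.
\end{equation}
If $u'$ rationalizes these data together with any audience, smooth or not, then (\ref{aff}) holds with $c>0$.
\end{theorem}

Transformations of the form (\ref{aff}) do not change the sender's ranking of outcomes on $B$ at any prior, so no more can be identified.

The intuition is geometric. Near a regular prior, the simplex is filled by segments, each joining two posteriors that the sender uses together. The data are affine along each segment. The sender's value is concave in the prior, and a differentiable concave function has a constant gradient along any segment on which it is affine. For two nearby priors $x,x'$ on one segment, therefore,
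\begin{equation}\label{orth}
u\cdot\big[\partial_\xi P(x)-\partial_\xi P(x')\big]=0\qquad\text{for every direction }\xi.
\end{equation}
The bracket is observable. It is typically nonzero, because both posteriors move when the prior leaves the segment, and the two priors weight these movements differently. Each segment thus gives linear equations in $u$. The proof shows that, generically, the equations from finitely many segments leave no freedom beyond (\ref{aff}).

\section{Discussion and Extensions}

\subsection{Several menus and transparent motives}

Suppose that one sender faces several menus, each containing $o$ and each with its own unrestricted audience. Form families and deviations menu by menu, and let $C$ be generated by all the deviations together. Theorem \ref{main} then holds with the same proof.

The sender has transparent motives if $u(a,\omega)$ does not depend on $\omega$. Equivalently, $u$ is orthogonal to every matrix whose rows each sum to zero. Adding these matrices to the generators of $C$ gives the test of this narrower hypothesis, again with the same proof. For such utilities, $u'\cdot P(x)$ depends only on the frequencies $\sigma(\cdot|x)$. An analyst who knows that motives are transparent can therefore apply Theorem \ref{point} using only priors and choice frequencies, without observing the realized state.

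\subsection{Costly information}

Suppose that the sender also pays $\sum_j\tau_jh(q_j)-h(x)$ for a signal, where $h$ does not vary with the prior. The replacement argument behind Lemma \ref{lip} uses only that the objective is additive across realizations. Hence NSD remains necessary, and Theorem \ref{signal} remains valid, as long as the optimal outcome is unique. NSD thus tests whether posteriors are chosen optimally for some such objective, while NBD tests whether that objective is an expected utility over actions and states.

\subsection{Private information}

The model excludes receivers who hold private information about the state. Their choices would depend on the state even given the sender's posterior, and NSD could fail. The sender's value would still be concave in the prior, however, since he can mix signals. So if the data are generated as in Theorem \ref{point}, an analyst who also entertains privately informed audiences reaches the same conclusion (\ref{aff}).

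\section{Conclusion}

A persuader reuses his posteriors when the prior moves toward what his audience's choices reveal. Given suitable variation in the prior and a unique optimal outcome, this makes persuasion testable, and the merged signal recoverable, without a model of the audience. Smooth heterogeneity can even help the analyst, because it makes the posteriors move in a way that exposes the sender's objective.

The results concern population frequencies, and inference from finite samples remains to be developed. It would also be useful to characterize finite datasets that are not saturated, and to learn how much of the signal can be recovered when receivers have private information about the state.

\appendix

\begin{center}
{\Large\bf Appendix: Proofs}
\end{center}

\section{Proofs from Section \ref{sec:rat}}

\subsection{Proof of Lemma \ref{lip}}

Let $y=\sum_jt_jq_j$ and $Q^*=\sum_jt_j\rho(q_j)\otimes q_j\in F(y)$. Choose $\epsilon>0$ with $\epsilon t_j\leq\tau_j$ for all $j$. For any $Q\in F(y)$, the matrix
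\[
\epsilon Q+\sum_j(\tau_j-\epsilon t_j)\,\rho(q_j)\otimes q_j
\]
belongs to $F(x)$, and differs from the optimal outcome at $x$ by $\epsilon(Q-Q^*)$. Uniqueness at $x$ gives $u\cdot Q<u\cdot Q^*$ unless $Q=Q^*$. $\square$

\subsection{Proof of Theorem \ref{signal}}

The argument also shows that the family satisfies NSD. Take any optimal signal at $x$ and merge it to obtain $(\tau_j,p_j,r_j)_j$, with distinct $r_j$. By Lemma \ref{lip}, for all $t\geq0$,
\begin{equation}\label{cone}
\text{the unique optimal outcome at }\sum_jt_jp_j\text{ is }\sum_jt_j\,r_j\otimes p_j.
\end{equation}
Since the $r_j$ are distinct, there are polynomials $f_j$ on $\R^A$ with $f_j(r_j)=1$ and $f_j(r_i)=0$ for $i\neq j$.

I first show that the $p_j$ are linearly independent. Suppose that $\sum_jc_jp_j=0$. For small $\epsilon$, the weights $\tau+\epsilon c$ are positive and also average the $p_j$ to $x$. By (\ref{cone}), $\sum_jc_jr_j(a)p_j=0$ for each $a$. This is another linear relation, so the step can be repeated. It follows that $\sum_jc_jf(r_j)p_j=0$ for every polynomial $f$. Taking $f=f_j$ gives $c_j=0$. In particular, there are at most $N$ merged realizations.

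We can now define commuting linear maps $L_a$ on $\spn\{p_j\}$ by $L_ap_j=r_j(a)p_j$. They preserve the cone generated by the $p_j$. If an observed prior $x'$ lies in this cone, then (\ref{cone}) gives $P_a(x')=L_ax'$, so its revealed posteriors lie in the cone too. By induction, all members of the family lie in the cone. Hence $K\subset\spn\{p_j\}$ and $M_a=L_a$ on $K$.

The space $K$ contains $x$ and is invariant under each $L_a$, so it contains $f_j\big((L_a)_a\big)x=\tau_jp_j$. Thus the $p_j$ form a basis of $K$ consisting of common eigenvectors, with distinct lists of eigenvalues $r_j$. The components of $x$ are the vectors $\tau_jp_j$. So NSD holds, and the revealed signal is $(\tau_j,p_j,r_j)_j$. $\square$

\subsection{Proof of Theorem \ref{main}: Necessity}

Let $(\rho,u)$ rationalize the data. NSD was just established. I show that $u\cdot d<0$ for every nonzero deviation $d$. For deviations of the second kind, this is (\ref{out}).

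Let $d=Q-P(x)$ be of the first kind. By Theorem \ref{signal}, each revealed pair $(p,r)$ is obtained by merging beliefs with response $r$, so $r\otimes p\in F(p)$. Form $\tilde Q$ from $Q$ by replacing each remaining pair $(\delta_\omega,\delta_o)$ with $(\delta_\omega,\rho(\delta_\omega))$. Then $\tilde Q\in F(x)$, and
\[
u\cdot Q\leq u\cdot\tilde Q\leq u\cdot P(x).
\]
By (\ref{out}), the first inequality is strict unless $Q=\tilde Q$. By uniqueness, the second is strict unless $\tilde Q=P(x)$. So $u\cdot d<0$ unless $d=0$.

It follows that $u$ is nonpositive on $C$. A nonzero deviation has $u\cdot(-d)>0$, so $-d\notin C$. $\square$

\subsection{Proof of Theorem \ref{main}: Sufficiency}

Suppose that NSD and NBD hold. Let $C^\circ=\{u:u\cdot d\leq0\text{ for all }d\in C\}$, and choose $u$ in the relative interior of $C^\circ$. Suppose that $u\cdot d=0$ for a deviation $d$. The linear function $u'\mapsto u'\cdot d$ then attains its maximum over $C^\circ$ at a relative interior point, so it vanishes on $C^\circ$. By the bipolar theorem, $-d\in C$, and NBD gives $d=0$. Hence $u\cdot d<0$ for every nonzero deviation.

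Now let $u$ be any utility with this property. It satisfies (\ref{out}), by the deviations of the second kind. Suppose that $(p,r)$ and $(p,r')$ are both revealed pairs. Substituting either for the other in the revealed signal that contains it shows that positive multiples of both $(r'-r)\otimes p$ and $(r-r')\otimes p$ are deviations. They cannot both have negative payoff, so $r=r'$. We may therefore define $\rho(p)=r$ for each revealed pair, and $\rho(p)=\delta_o$ at all other beliefs.

Take $x\in D$ and a family containing it. The cone generated by the family's eigenvectors $p_j$ contains the root and is preserved by each $M_a$. By induction it contains every member, so $x=\sum_jt_jp_j$ with $t\geq0$. Then $P_a(x)=M_ax=\sum_jt_jr_j(a)p_j$, and so $P(x)\in F(x)$.

Finally, $\delta_o\otimes p=\sum_\omega p(\omega)\,\delta_o\otimes\delta_\omega$ for every $p$. Thus $Q-P(x)$ is a deviation for every $Q\in F(x)$, and $P(x)$ is the unique optimum. Together with the necessity proof, this also establishes the description of the rationalizing utilities. $\square$

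\subsection{Proof of Proposition \ref{bayes}}

Take $u$ from Theorem \ref{main}. The beliefs $p_1,\dots,p_m$ are distinct, as shown above, and $r_j(o)=0$ for all $j$. For each $x\in D$, consider the linear program of maximizing $\sum_jt_j\,u(r_j)\cdot p_j$ subject to $t\geq0$ and $\sum_jt_jp_j=x$. Its only optimal outcome is $P(x)$. By duality, there is $\lambda_x$ with
\[
\lambda_x\cdot x=u\cdot P(x),\qquad\lambda_x\cdot p_j\geq u(r_j)\cdot p_j\ \text{ for all }j.
\]
None of this depends on $u(o)$.

I construct finitely many receiver types so that none opts out at any $p_j$, and at least one opts out at every other belief. Choose $m(N-2)+1$ linear functionals in general position, so that any $N-1$ of them separate the points of $\Delta(\Omega)$. A belief $q\notin\{p_j\}$ agrees with each $p_j$ on at most $N-2$ of them. So some functional $\ell$ in the list has $\ell(q)\notin\{\ell(p_j)\}_j$.

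For each $\ell$, cover $\ell(\Delta(\Omega))\setminus\{\ell(p_j)\}_j$ by finitely many bounded open intervals $(\alpha,\alpha')$ that contain no $\ell(p_j)$. Fix distinct $a,b\in A'$. For each interval, introduce a type whose expected payoff at $q$ is $\alpha-\ell(q)$ from $a$, $\ell(q)-\alpha'$ from $b$, zero from $o$, and $-1$ from all other actions. Ties are broken against $o$, so she opts out exactly when $\alpha<\ell(q)<\alpha'$. Her choices at $p_1,\dots,p_m$ form a pattern.

Give each of these types mass $\epsilon>0$. Because $(r_j)_j$ is in the relative interior of $\Pi$, for small $\epsilon$ the remaining mass can be spread over patterns so that the aggregate response at each $p_j$ is $r_j$. Realize those patterns by types who never opt out.

At every other belief $q$, the audience now opts out with probability at least $\epsilon$. Since $D$ is finite, we can lower $u(o)$ until the sender's payoff at every such $q$ is strictly below $\lambda_x\cdot q$ for all $x\in D$. A signal at $x$ that uses such a belief then yields less than $\lambda_x\cdot x$. Among the other signals, $P(x)$ is the only optimal outcome.

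For a single family, the $p_j$ are linearly independent, so the numbers $v(a)\cdot p_j$ can be chosen freely. Hence $\Pi=\Delta(A')^m$, which proves the last claim. $\square$

\section{Proofs from Section \ref{sec:point}}

Extend $\rho$ to the positive orthant to be homogeneous of degree zero. Extend $\phi$ and $P$ to be homogeneous of degree one. Gradients and Hessians refer to these extensions, and utilities are restricted to $B$. For a candidate utility $u'$, put $\phi'(y)=u'(\rho(y))\cdot y$ and $U'(y)=u'\cdot P(y)$. Let
\[
V_0=\{u':u'(a)=c\,u(a)+\beta\text{ for all }a\in B,\text{ for some }c\in\R,\ \beta\in\R^\Omega\}.
\]

At a regular prior $x=\tau_1p_1+\tau_2p_2$, let $H_j$ be the Hessian of $\phi$ at $p_j$, and let $w_j=\nabla\phi'(p_j)$. Definition \ref{reg} implies that $\nabla\phi(p_1)=\nabla\phi(p_2)=\lambda$, and that $H_j$ is negative semidefinite with kernel $\spn\{p_j\}$. Every positive combination of $H_1$ and $H_2$ is therefore invertible. By the \emph{jet} of a map at a belief, I mean its value and its first two derivatives along the simplex.

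\subsection{Preliminary lemmas}

\begin{lemma}\label{open}
The set of pairs $(\rho,x)$ with $x$ regular for $\rho$ is open. Locally, the two posteriors are continuous in $(\rho,x)$, and the optimal outcome is unique and $C^1$ in $x$. A small change in $\rho$ that preserves $\nabla\phi(p_1)=\nabla\phi(p_2)$ leaves the posteriors at $x$ unchanged.
\end{lemma}

\begin{proof}
The vector $y=\tau_1p_1$ solves $\nabla\phi(y)=\nabla\phi(x-y)$. The derivative of the difference with respect to $y$ is $H_1/\tau_1+H_2/\tau_2$, which is invertible. By the implicit function theorem, each nearby $(\tilde\rho,\tilde x)$ has a locally unique solution $\tilde y$, continuous in $(\tilde\rho,\tilde x)$ and $C^1$ in $\tilde x$.

Let $\tilde\lambda$ be the common gradient, and let $\tilde p_1,\tilde p_2$ be the normalizations of $\tilde y$ and $\tilde x-\tilde y$. By Euler's identity, $\tilde\phi(p)-\tilde\lambda\cdot p$ vanishes, with its gradient, at $\tilde p_1$ and $\tilde p_2$. For small perturbations, this function is strictly concave on fixed small balls around $p_1$ and $p_2$ in the simplex, and it is negative outside them by compactness. So condition (i) of Definition \ref{reg} persists, and (ii) and (iii) persist by continuity. The optimal outcome is $\tilde\rho(\tilde y)\otimes\tilde y+\tilde\rho(\tilde x-\tilde y)\otimes(\tilde x-\tilde y)$. The last claim follows from local uniqueness of $\tilde y$.
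\end{proof}

\begin{lemma}\label{restr}
If $U'$ is concave on $W$ and $x\in W$ is regular, then
\begin{equation}\label{star}
w_1-w_2\in\spn\{H_1p_2,\ H_2p_1\}.
\end{equation}
\end{lemma}

\begin{proof}
For $t$ near $\tau$, let $y(t)=t_1p_1+t_2p_2$, and let $g(t)$ solve
\begin{equation}\label{g}
(H_1/t_1+H_2/t_2)\,g(t)=w_1-w_2.
\end{equation}
Near $y(t)$, the sender splits $y$ into $y_1+y_2$ with $\nabla\phi(y_1)=\nabla\phi(y_2)$, and $U'(y)=\phi'(y_1)+\phi'(y_2)$. Differentiating at $y(t)$ gives
\[
dy_1+dy_2=dy,\qquad H_1dy_1/t_1=H_2dy_2/t_2,\qquad dU'=w_1\cdot dy_1+w_2\cdot dy_2.
\]
Put $\mu=w_1-H_1g(t)/t_1=w_2+H_2g(t)/t_2$. Then
\[
dU'=\mu\cdot dy+g(t)\cdot(H_1dy_1/t_1-H_2dy_2/t_2)=\mu\cdot dy,
\]
so $\nabla U'(y(t))=\mu$.

The homogeneous extension of $U'$ is concave, and $U'(y(t))$ is linear in $t$. The supporting hyperplane at one of the points $y(t)$ therefore supports $U'$ at all of them, so $\mu$ does not depend on $t$. Hence neither does $H_jg(t)/t_j$. For any $t,t'$ near $\tau$, this means that
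\[
g(t)/t_j-g(t')/t'_j\in\spn\{p_j\},\qquad j=1,2.
\]
Choose $t'$ not proportional to $t$ and eliminate $g(t')$. This gives $g(t)\in\spn\{p_1,p_2\}$. Substituting in (\ref{g}) and using $H_jp_j=0$ yields (\ref{star}).
\end{proof}

Condition (\ref{star}) depends on $\rho$ only through its jets at $p_1$ and $p_2$. Call a $Z$-valued change in these jets \emph{admissible} if it preserves $\nabla\phi(p_1)=\nabla\phi(p_2)$. The admissible changes form a linear space.

\begin{lemma}\label{jets}
Let $N\geq3$, let $x$ be regular, and let $u'\notin V_0$. There are arbitrarily small admissible changes after which (\ref{star}) fails.
\end{lemma}

\begin{proof}
Suppose that (\ref{star}) holds after every sufficiently small admissible change. I show that $u'\in V_0$.

Let $r_j=\rho(p_j)$, and let $J_j$ be the Jacobian of $\rho$ at $p_j$. Let $\pi_j=(u(a)\cdot p_j)_{a\in B}$, and define $\pi'_j$ in the same way from $u'$. Then
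\begin{equation}\label{grad}
\nabla\phi(p_j)=u(r_j)+J_j^\top\pi_j,\qquad w_j=u'(r_j)+J_j^\top\pi'_j.
\end{equation}
I use dots for changes. The change $\dot r_j$ can be any element of $Z$, and $\dot J_j$ can be any matrix with columns in $Z$ and $\dot J_jp_j=0$. By Definition \ref{reg}(iii), there are $\zeta_j\in Z$ with $\zeta_j\cdot\pi_j=1$. Since $N\geq3$, there is $z\neq0$ orthogonal to both $p_1$ and $p_2$.

\emph{Step 1: $w_1=w_2$.} Write $w_1-w_2=\alpha_1H_1p_2+\alpha_2H_2p_1$. Taking inner products with $p_2$ and $p_1$ gives
\[
\alpha_1=\frac{(w_1-w_2)\cdot p_2}{p_2\cdot H_1p_2},\qquad\alpha_2=\frac{(w_1-w_2)\cdot p_1}{p_1\cdot H_2p_1}.
\]
Choose $f$ with $f\cdot p_1=0$ and $f\cdot p_2=1$, and let $S=zf^\top+fz^\top$, so that $Sp_1=0$ and $Sp_2=z$. For each $a$, add $\epsilon\zeta_1(a)S$ to the second derivative of $\rho(a|\cdot)$ at $p_1$. This change is admissible. It adds $\epsilon z$ to $H_1p_2$ and leaves $w_1,w_2,H_2,\alpha_1,\alpha_2$ unchanged. Since (\ref{star}) still holds for small $\epsilon$, we get $\alpha_1=0$. By symmetry, $\alpha_2=0$.

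The same argument applies after any sufficiently small admissible change. Since (\ref{grad}) is linear in the jets, $\dot w_1=\dot w_2$ for every admissible change.

\emph{Step 2: for some $c$, both vectors $\pi'_j-c\pi_j$ are orthogonal to $Z$.} For $\eta_1,\eta_2\in Z$, take $\dot r_j=0$ and $\dot J_j=\eta_jz^\top$. This is admissible whenever $\eta_1\cdot\pi_1-\eta_2\cdot\pi_2=0$, and Step 1 then gives $\eta_1\cdot\pi'_1-\eta_2\cdot\pi'_2=0$. So the second linear functional on $Z\times Z$ is a multiple $c$ of the first, which is the claim.

\emph{Step 3: $u'\in V_0$.} Let $u''=u'-cu$. By (\ref{grad}) and the first two steps, $u''(\dot r_1)=u''(\dot r_2)$ for every admissible change. Given $\eta\in Z$, choose $\gamma\in\R^\Omega$ with $\gamma\cdot p_1=u(\eta)\cdot p_1$ and $\gamma\cdot p_2=0$. Set
\[
\dot r_1=\eta,\qquad\dot r_2=0,\qquad\dot J_1=\zeta_1(\gamma-u(\eta))^\top,\qquad\dot J_2=\zeta_2\gamma^\top.
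\]
Then $\dot J_jp_j=0$ and both gradients of $\phi$ change by $\gamma$, so the change is admissible. Hence $u''(\eta)=0$ for all $\eta\in Z$. Thus $u''(a)$ does not depend on $a$, and $u'\in V_0$.
\end{proof}

\subsection{Proof of Theorem \ref{point}}

The set $\mathcal R$ is open in $\mathcal C$ by Lemma \ref{open}. For a regular $x$, let $V(\rho,x)$ be the linear space of utilities $u'$ satisfying (\ref{star}). Let $V(\rho)$ be the intersection of these spaces over the regular priors in $W$. It contains $V_0$, since $w_1=w_2$ for $u'\in V_0$. I claim that $\mathcal G=\{\rho\in\mathcal R:V(\rho)=V_0\}$ is open and dense in $\mathcal R$.

\emph{Openness.} The vectors $H_1p_2$ and $H_2p_1$ are the images of $p_2$ and $p_1$ under the invertible matrix $H_1+H_2$, so they are linearly independent. Projecting $w_1-w_2$ onto their orthogonal complement exhibits $V(\rho,x)$ as the kernel of a linear map that is locally continuous in $\rho$. For any finite list of regular priors $x_i$, the dimension of $\bigcap_iV(\rho,x_i)$ therefore cannot rise under a small change in $\rho$. Since $V(\rho)$ equals some such finite intersection, $\mathcal G$ is open.

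\emph{Density.} Let $O$ be a nonempty open subset of $\mathcal R$. Choose $\rho_0\in O$ to minimize $n=\dim V(\rho_0)$, and suppose that $n>\dim V_0$. Choose regular priors $x_1,\dots,x_s\in W$, with different pairs of posteriors, such that $V(\rho_0)=\bigcap_{i=1}^sV(\rho_0,x_i)$.

Either posterior of a pair determines $\lambda$, and hence the other posterior, so different pairs are disjoint. The regular priors in $W$ form an open subset of a simplex of dimension at least two, which finitely many segments cannot cover. There is thus a further regular prior $x_0\in W$ such that the $2s+2$ posteriors used at $x_0,\dots,x_s$ are all distinct.

Taking jets at these posteriors is a continuous linear map from the $C^2$ maps $\Delta(\Omega)\to Z$ onto a finite-dimensional space. By flexibility, there are $\rho_1,\dots,\rho_L\in\mathcal C$ whose differences span a space $E$ on which this map is already onto. This remains true if the posteriors move slightly. Put
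\[
\rho=(1-\epsilon)\rho_0+\frac\epsilon L\sum_{l=1}^L\rho_l.
\]
For small $\epsilon>0$, the following all hold:
\begin{enumerate}[(a)]
\item $\rho+e\in O$ for every sufficiently small $e\in E$, by convexity of $\mathcal C$;
\item $x_0,\dots,x_s$ are regular for $\rho$, and $E$ maps onto the jets at their posteriors;
\item $V'=\bigcap_{i=1}^sV(\rho,x_i)$ has dimension $n$. It is at most $n$ by the openness argument, and at least $n$ by minimality.
\end{enumerate}

Choose $u'\in V'\setminus V_0$. By Lemma \ref{jets} and (b), there are arbitrarily small $e\in E$ with two properties. The jets of $e$ vanish at the posteriors of $x_1,\dots,x_s$. At the posteriors of $x_0$, they form an admissible change after which $u'$ violates (\ref{star}). By Lemma \ref{open}, all these priors remain regular for $\rho+e$, with unchanged posteriors. So $V(\rho+e)$ is a subspace of $V'$ that excludes $u'$. By (a), this contradicts the minimality of $n$. Hence $O$ meets $\mathcal G$.

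\emph{Identification.} Let $\rho\in\mathcal G$, and suppose that $U'$ is concave on $W$. By Lemma \ref{restr}, $u'\in V_0$, so $U'(x)=c\,U(x)+\beta\cdot x$, where $U=u\cdot P$. The function $U$ is concave, because $F(y)+F(y')\subset F(y+y')$. It is not affine: at a regular prior its gradient is $\lambda$, which determines the segment containing that prior, and the regular priors do not all lie on one segment. So $c\geq0$.

Finally, suppose that $u'$ rationalizes the data with some audience. Then $U'$ is the value function of that model, so it is concave, and (\ref{aff}) holds. Since $P$ is not affine on $W$, some mixture of two observed outcomes differs from the observed outcome at the corresponding mixture of priors. Both are feasible there. If $c=0$, they would give the same payoff, contradicting uniqueness. Hence $c>0$. $\square$

\subsection{Mixed logit audiences}\label{logit}

Let $\psi(t)=1/(1+e^{-t})$. I use the following case of \citet[Theorem 3]{Ho}: since $\psi$ is $C^2$, bounded and nonconstant, linear combinations of its compositions with affine functions approximate any $C^2$ function on Euclidean space, together with its first two derivatives, uniformly on compact sets.

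Every affine function on $\Delta(\Omega)$ has the form $\theta\cdot p$. Fix distinct $a,b\in B$, set $v(a)=\theta$ and $v(b)=0$, and send the other payoffs to $-\infty$. Then $\rho_v$ converges in $C^2$ to $\delta_b+\psi(\theta\cdot p)(\delta_a-\delta_b)$. The constant map $\delta_b$ is also a limit of logit rules. So the closed span of differences of logit rules contains every map $\psi(\theta\cdot p)(\delta_a-\delta_b)$, and hence every $C^2$ map into $Z$. The mixed logit audiences are therefore flexible.

For an example with regular priors, let $B=\{a,b\}$, with $u(a,\omega)=1$ and $u(b,\omega)=0$ for all $\omega$. Fix distinct interior beliefs $p_1,p_2$. The function $-\|p-p_1\|^2\|p-p_2\|^2$ satisfies (i) and (ii) of Definition \ref{reg}. By the proof of Lemma \ref{open}, so does any close $C^2$ approximation $\sum_ic_i\psi(\theta_i\cdot p)$, at two nearby beliefs. Both conditions survive positive scaling and the addition of a constant. Thus
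\[
\rho(a|p)=\tfrac12+\epsilon\sum_ic_i\big(\psi(\theta_i\cdot p)-\tfrac12\big)
\]
has regular priors. For small $\epsilon>0$ it is a mixed logit audience, with weight $\epsilon|c_i|$ on the payoff difference $\operatorname{sign}(c_i)\theta_i$ and the remaining weight on the payoff difference zero. $\square$

\end{document}
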